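\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\kn}{\mathsf{k}}
\newcommand{\CM}{\mathtt{CM}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\Feas}{\mathfrak{F}}
\newcommand{\Ffin}{\mathfrak{F}_{\mathrm{fin}}}
\newcommand{\Symb}{\mathfrak{S}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{Logic of Feasible Interactive Proofs\\
(The Laws of Polynomial-Time Knowledge of Verifiable Secrets, Assuming Obfuscation)}
\author{Claude}
\date{Autonomous unpublished manuscript}
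\maketitle

\begin{abstract}
Assuming indistinguishability obfuscation (iO), we determine the laws of Kramer's intuitionistic interactive proofs for a \emph{probabilistic polynomial-time} communication medium. Atomic propositions say that the medium can compute certain secrets, each of which is the only string accepted by a public circuit. States are arbitrary countable histories of polynomial-length messages, and asymptotic statements are read along an ultrafilter.
Adding two axiom schemas to Kramer's logic LIiP gives a decidable calculus, LFiP. Assuming iO, LFiP is sound for this semantics, and it is complete if and only if $\NP\not\subseteq\BPP$.
Two consequences follow under iO and $\NP\not\subseteq\BPP$. First, the valid statements of the form ``these premises leak that secret'' are exactly those of \emph{G\"odel--Dummett logic} over LIiP, so that LIiP overlooks feasible attacks. With fully homomorphic encryption, this also holds for finite histories. Second, a proposition can be transferred \emph{perfectly}, the medium learning its consequences and nothing else in the language, exactly when it is equivalent to a conjunction of clauses about key cycles.
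\end{abstract}

\section{Introduction}

\paragraph{Subject matter}
In Kramer's Logic of Intuitionistic interactive Proofs (LIiP) \cite{LIiP}, a state is the history of the messages that have passed through the communication medium $\CM$. The atom $\kn M$ says that $\CM$ knows the message $M$. An implication speaks about all extensions of the history. The modal formula $M\pm\phi$, ``$M$ proves $\phi$,'' says that $\phi$ holds in every extension in which $\CM$ knows $M$.

Knowledge in LIiP is symbolic: the medium assembles and dismantles terms, without resource bounds and without guessing. Probabilistic polynomial-time (PPT) agents are left open in \cite{LIiP} and in its companion \cite{LDiiP}. Yet the medium is meant to be the adversary of communication security, and since \cite{GMR}, what such an adversary knows is what it can feasibly compute.

\paragraph{Goal}
We keep the truth conditions of LIiP, let messages be arbitrary bit strings of polynomial length, and let $\kn M$ mean that a PPT machine can compute $M$ from the history. We ask for \emph{all} the laws of this semantics. We treat the formulas whose atoms are the medium's knowledge atoms, with all connectives and the proof modality. Secrets are \emph{verifiable}: each is the unique string accepted by a public circuit, like the preimage of a published value under a one-way permutation.

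\subsection{Motivation}

\subsubsection{G\"odel--Dummett logic (LC)}
\paragraph{Definition}
LC is Intuitionistic Logic (IL) with the linearity schema $(\phi\to\psi)\lor(\psi\to\phi)$.

\paragraph{Properties}
LC is the logic of linearly ordered Kripke models \cite{Dummett}. Histories are far from linearly ordered, since the secrets can be revealed in any order. LC will nevertheless govern which secrets a PPT medium can obtain.

\subsubsection{Obfuscation}
\paragraph{Definition}
An \emph{indistinguishability obfuscator} \cite{BGI} is a PPT algorithm $\Ob$ that maps $1^\lambda$ and a circuit $F$ to a circuit that is always equivalent to $F$. For any two polynomial-size sequences $F_\lambda,F'_\lambda$ of equivalent circuits of equal size, polynomial-size circuits distinguish $\Ob(1^\lambda,F_\lambda)$ from $\Ob(1^\lambda,F'_\lambda)$ with only negligible advantage. ``Assume iO'' means that such an $\Ob$ exists. We write $\Ob_p(F)$ for the obfuscation of $F$ after padding to size $p(\lambda)$.

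\paragraph{Properties}
Jain, Lin, and Sahai construct iO from the subexponential hardness of well-studied problems \cite{JLS}. We use only the polynomial security stated above.

\subsubsection{An attack}
Let $p,q,r$ name three secrets. Suppose that any message which makes $q$ computable from $p$ would reveal $r$, and that so would any message which makes $p$ computable from $q$. Must $r$ be known already? The formula
\begin{equation}\label{eq:attack}
\bigl(((\kn p\to\kn q)\to\kn r)\land((\kn q\to\kn p)\to\kn r)\bigr)\to\kn r
\end{equation}
is not a theorem of LIiP. Under iO, however, it is true of a PPT medium.

The reason, informally, is this. If $p$ is computable from $q$, the second premise gives $r$. Otherwise, a holder of $q$ could send an obfuscation of the program ``output $q$ if the input is $p$.'' By the first premise, this message reveals $r$. But $p$ is hard to find even given $q$, so the message looks like an obfuscation of a program that always fails. The medium can make one of those by itself, and so it obtains $r$.

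\subsection{Contribution}
We extend LIiP by two schemas, Cap and Split, to the \emph{Logic of Feasible interactive Proofs} (LFiP). Our results concern the semantics of Definition~\ref{def:feasible}, in which histories are countable unless we say otherwise.
\begin{enumerate}
\item \emph{Computational adequacy} (Theorem~\ref{thm:adequacy}). Assuming iO, LFiP is sound for a PPT medium, and it is complete if and only if $\NP\not\subseteq\BPP$.
\item \emph{Leakage is G\"odel--Dummett} (Theorem~\ref{thm:LC}). Assuming iO and $\NP\not\subseteq\BPP$, premises force a PPT medium to know a secret exactly when this follows in LIiP plus linearity. With fully homomorphic encryption, the same holds for finite histories.
\item \emph{Perfect knowledge transfer} (Corollary~\ref{cor:perfect}). Assuming iO and $\NP\not\subseteq\BPP$, the propositions that can be communicated without any further effect expressible in the language are the conjunctions of \emph{clauses}. A clause says that certain secrets, together with a key cycle on certain others, would reveal the latter.
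\item \emph{A finite symbolic model} (Theorem~\ref{thm:finite}). Unconditionally, for each finite set of secrets, LFiP is the logic of one finite model whose messages are clauses. Hence LFiP is decidable.
\end{enumerate}
Split includes the internalised disjunction property of the proof modality, of which LIiP proves only conditional forms.

Each new schema rests on a construction. A \emph{capsule} releases an entire hypothetical history to anyone who can say how to extract a given secret from it, and it reveals no secret by itself. A \emph{tester} makes a clause true, and it can be simulated in any finitely many prescribed histories where that clause is true already. Completeness says that, for this language, these two constructions account for everything that LIiP misses.

\subsection{Roadmap}
Section~\ref{sec:syntax} defines the calculus. Section~\ref{sec:concrete} defines the PPT semantics and contains the cryptographic arguments. Section~\ref{sec:abstract} analyses the calculus without computational assumptions. Section~\ref{sec:adequacy} combines the two. Earlier work is discussed in Section~\ref{sec:conclusion}.

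\section{LFiP}

\subsection{Syntactically}\label{sec:syntax}

\begin{definition}[The language of LFiP]
Let $N$ be a finite non-empty set of \emph{names} of secrets. With $j\in N$, terms and formulas are
\begin{align*}
M&::=\CM\mid j\mid(M,M),\\
\phi&::=\kn M\mid\bot\mid\phi\land\phi\mid\phi\lor\phi\mid\phi\to\phi\mid M\pm\phi.
\end{align*}
Put $\neg\phi:=\phi\to\bot$ and $\top:=\kn\CM$. For $X\subseteq N$, let $\kn X$ be $\kn M$ for a fixed term $M$ whose set of names is $X$. For $C\subsetneq D\subseteq N$, put
\[
\eta_{C,D}:=\kn C\land\bigwedge_{j\in D\setminus C}(\kn j\to\kn D),
\qquad
\tau_{C,D}:=\eta_{C,D}\to\kn D.
\]
The formulas $\tau_{C,D}$ are the \emph{clauses}. A clause is \emph{Horn} if $|D\setminus C|=1$.
\end{definition}

So $\eta_{C,D}$ says that the secrets in $C$ are known and that those in $D\setminus C$ form a key cycle: each one unlocks all the others.

\begin{definition}[The axioms and deduction rule of LFiP]
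The only rule is \emph{modus ponens}. The \emph{base axioms} are those of IL together with
\begin{gather*}
\kn\CM,\qquad(\kn M\land\kn M')\leftrightarrow\kn(M,M'),\\
\neg\neg\kn M,\qquad(M\pm\phi)\leftrightarrow(\kn M\to\phi).
\end{gather*}
LFiP has in addition the following schemas, where $\tau$ ranges over clauses:
\begin{gather*}
\bigl(((\phi\to\kn M)\to\phi)\to\kn M'\bigr)\to\bigl((\phi\to\kn M)\lor\kn M'\bigr),\tag{Cap}\\
(\tau\to(\phi\lor\psi))\to((\tau\to\phi)\lor(\tau\to\psi)).\tag{Split}
\end{gather*}
We write $\vdash\phi$ for derivability in LFiP. The subsystem LFiP$^-$ has Split for Horn clauses only.
\end{definition}

\paragraph{Inherited laws}
The base axioms are a presentation of Kramer's logic.

\begin{proposition}[Base logic]\label{prop:base}
A formula of our language is a theorem of LIiP if and only if it follows from the base axioms.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:base}.
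\end{proof}

In inductions on formulas we therefore treat $M\pm\phi$ as $\kn M\to\phi$. Note also that the Horn clause $\tau_{C,C\cup\{j\}}$ is equivalent to $\kn C\to\kn j$. Hence every $\kn M$ and every $\eta_{C,D}$ is equivalent to a conjunction of Horn clauses.

\paragraph{New laws}
Cap says that if $\phi$ does not give $M$ away, then $(\phi\to\kn M)\to\phi$, the antecedent of Peirce's law, can be made true without revealing $M'$. Split says that a clause can be made true without settling a disjunction unnecessarily. By currying, Split extends to conjunctions of clauses, and in LFiP$^-$ to conjunctions of Horn clauses.

\begin{proposition}[Some deducible laws]\label{prop:laws}
LFiP$^-$ proves the following. For distinct names $p,q,r$, LIiP proves neither 2 nor 3, nor every instance of 1.
\begin{enumerate}
\item $(M\pm(\phi\lor\psi))\to((M\pm\phi)\lor(M\pm\psi))$
\item $((\kn p\to\kn q)\to\kn r)\to((\kn q\to\kn p)\lor\kn r)$
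\item Formula \eqref{eq:attack}.
\end{enumerate}
\end{proposition}
\begin{proof}
Law 1 is Split for $\kn M$. For 2, note that $(\kn q\to\kn p)\to\kn q$ implies $\kn p\to\kn q$, and apply Cap with $\phi=\kn q$, $M=p$, $M'=r$. Law 3 follows from 2.

Now take the Kripke model with states $\emptyset$, $\{p,r\}$, $\{q,r\}$, $N$, ordered by inclusion, where each state knows its elements. It validates the base axioms. Its root refutes 2 and 3, and it refutes 1 for $M=r$, $\phi=\kn p$, $\psi=\kn q$.
\end{proof}

\subsection{Semantically}

\begin{definition}[Kripke model]
A \emph{model} is a partially ordered set of states with a monotone map $K$ from states to subsets of $N$, such that every state has an extension $t$ with $K(t)=N$. We put $s\models\kn M$ iff all names of $M$ are in $K(s)$. The connectives have their intuitionistic truth conditions. Finally, $s\models M\pm\phi$ iff $t\models\phi$ for every $t\geq s$ with $t\models\kn M$.
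\end{definition}

Truth persists along the order, and every model validates the base axioms.

\subsubsection{Concretely}\label{sec:concrete}

The security parameter $\lambda$ ranges over the integers $\geq2$. We usually suppress it.

\begin{definition}[Feasible models]\label{def:feasible}\leavevmode
\begin{itemize}
\item A \emph{message} is any sequence $m=(m_\lambda)$ of bit strings of polynomially bounded length. A \emph{history} is a finite or countably infinite set of messages.
\item A \emph{source} consists of a non-principal ultrafilter $U$ on the security parameters and, for each $j\in N$, a message $V_j$ such that $V_{j,\lambda}$ is a circuit accepting exactly one string $x_{j,\lambda}$. The message $x_j$ is the \emph{secret} named $j$, and $x_X:=(x_j)_{j\in X}$. ``For most $\lambda$'' means ``for a set of $\lambda$ in $U$.'' Limits are taken along $U$, so every sequence of probabilities has one.
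\item A \emph{machine} is a probabilistic Turing machine running in time polynomial in $\lambda$. For a history $s$, an \emph{$s$-machine} is a machine supplied with $1^\lambda$, all $V_{j,\lambda}$, and the $\lambda$-th components of a fixed finite list of members of $s$. There are countably many $s$-machines.
\item $K(s)$ is the set of $j\in N$ such that some $s$-machine outputs $x_j$ with probability at least $1/2$ for most $\lambda$.
\end{itemize}
The model $\Feas$ of the source consists of all histories, ordered by inclusion, with this map $K$. The model $\Ffin$ consists of the finite histories. A formula is \emph{feasibly valid} if it holds at every state of $\Feas$, for every source.
\end{definition}

Senders are computationally unrestricted, like the provers of \cite{GMR}. The order in which messages arrive does not affect $K$, so we do not record it.

\begin{remark}[Infinite histories]
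A countable history amounts to an auxiliary input of unrestricted length, of which each machine reads a polynomial prefix. Given such an input, take its prefixes of length $\lambda^c$, for all $c$, as messages. Conversely, given a history, write its first $\lambda$ members on a tape, padding the $i$-th to a polynomial length of at least $\lambda^i$.
\end{remark}

\begin{remark}[The ultrafilter]
Suppose that $p$ is sent for even $\lambda$ and $q$ for odd $\lambda$. The ultrafilter ensures that the medium counts as knowing one of them. The usual asymptotic notion can be recovered: $j\in K(s)$ for \emph{every} $U$ iff one $s$-machine succeeds for all large $\lambda$. Indeed, finitely many machines can be combined, because answers can be checked. And if no finite union of their success sets is cofinite, then some $U$ contains none of these sets.
\end{remark}

Fix a source. Circuits are coded by strings that may be padded, and a tuple of messages is padded to a fixed polynomial length before it is fed to a circuit. Circuits may return the special value $\fail$.

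\begin{fact}\label{fact:basic}\leavevmode
\begin{enumerate}
\item If $j\in K(s)$, some $s$-machine outputs $x_j$ with limit probability $1$. If $j\notin K(s)$, every $s$-machine outputs $x_j$ with limit probability $0$.
\item If $X\subseteq K(s\cup\{m\})$, then some $s$-machine outputs, with limit probability $1$, a circuit $f$ with $f(m)=x_X$.
\item Assume iO. For every machine and polynomial $p$, one negligible function bounds the advantage of the machine in distinguishing $\Ob_p(F)$ from $\Ob_p(F')$, for all equivalent $F,F'$ of size at most $p$ and all values of its other inputs.
\end{enumerate}
\end{fact}
\begin{proof}
For 1, repeat the machine $\lambda$ times and check its answers with $V_j$. For 2, take a machine that outputs $x_X$ with limit probability $1$. Turn it into a circuit, and hard-wire random coins and all inputs except $m$. For 3, take the worst pair and the worst other inputs at each $\lambda$, the latter as non-uniform advice.
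\end{proof}

A \emph{random history} $R$ is a countable family of independently drawn messages, each with a polynomial length bound. An \emph{outcome} selects a value in the support for each member and each $\lambda$. We say that $R$ \emph{hides $j$ at $t$} if every $t$-machine that is also given finitely many members of $R$ outputs $x_j$ with limit probability $0$. This probability includes the choice of $R$.

\begin{lemma}[Diagonalisation]\label{lem:diag}\leavevmode
\begin{enumerate}
\item Let $G_{k,\lambda}\subseteq\Omega_\lambda\neq\emptyset$ for $k\geq1$. Suppose that for each $k$, the set $G_{1,\lambda}\cap\dots\cap G_{k,\lambda}$ is non-empty for most $\lambda$. Then there are $\omega_\lambda\in\Omega_\lambda$ such that for each $k$, $\omega_\lambda\in G_{k,\lambda}$ for most $\lambda$.
\item If $R$ hides $j$ at $t$ for each of finitely many pairs $(t,j)$, then $R$ has an outcome $g$ with $j\notin K(t\cup g)$ for all these pairs.
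\end{enumerate}
\end{lemma}
\begin{proof}
For 1, take the largest $k\leq\lambda$, possibly $0$, for which the intersection is non-empty, and choose $\omega_\lambda$ in it. This works because $U$ contains all cofinite sets.

For 2, enumerate the machines concerned, for all the pairs together. Let $G_{k,\lambda}$ consist of the outcomes at $\lambda$ on which the $k$-th machine succeeds with probability below $1/2$. By Markov's inequality, each $G_{k,\lambda}$ has limit probability $1$. So 1 applies.
\end{proof}

The next lemma reduces the preservation of a false formula to the preservation of finitely many secrets.

\begin{lemma}[Witnesses]\label{lem:witness}
Let $t\not\models\phi$ in $\Feas$ or in $\Ffin$. There is a finite set of pairs $(t',j)$, with $t'\supseteq t$ a state and $j\notin K(t')$, that has the following property. If $g$ is a state and $j\notin K(t'\cup g)$ for all these pairs, then $t\cup g\not\models\phi$.
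\end{lemma}
\begin{proof}
By induction on $\phi$. For $\kn M$, take $(t,j)$ with $j$ a name of $M$ outside $K(t)$. For $\bot$, take no pair. For a conjunction, take the pairs of a false conjunct, and for a disjunction those of both disjuncts. For $\psi\to\chi$, choose $v\supseteq t$ with $v\models\psi$ and $v\not\models\chi$, and take the pairs for $v$ and $\chi$. Then $v\cup g$ extends $t\cup g$, satisfies $\psi$ by persistence, and refutes $\chi$.
\end{proof}

We now show that a circuit locked by an unknown secret looks useless. The bit-by-bit extraction is a simple relative of an argument of Boyle, Chung, and Pass \cite{BCP}.

\begin{lemma}[Locks]\label{lem:lock}
Assume iO, and let $j\notin K(t)$. Let a $t$-machine sample a string $u$ and a constant number of strings $z^i$ and circuits $h^i$. Put
\[
F^i(y):=\begin{cases}z^i&\text{if $V_j$ accepts $h^i(y)$,}\\ \fail&\text{otherwise.}\end{cases}
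\]
Let $Z^i$ be the always failing circuit with the same input and output lengths, and let $p_i$ be a polynomial that is large enough in terms of the size of $F^i$ alone. Then every $t$-machine accepts $(u,(\Ob_{p_i}(F^i))_i)$ and $(u,(\Ob_{p_i}(Z^i))_i)$ with the same limit probability.
\end{lemma}
\begin{proof}
Suppose that the two limits for a $t$-machine $A$ are $a_1\neq a_0$. For a position $b$ of $x_j$ and a bit $\beta$, let $F^i_{b,\beta}$ be $F^i$ with the additional test that bit $b$ of $h^i(y)$ is $\beta$. This adds a constant number of gates, for which $p_i$ leaves room. As $V_j$ accepts only $x_j$, the circuit $F^i_{b,\beta}$ is equivalent to $F^i$ if bit $b$ of $x_j$ is $\beta$, and to $Z^i$ otherwise.

A $t$-machine can sample $(u,(\Ob_{p_i}(F^i_{b,\beta}))_i)$ and run $A$ on it. Apply Fact~\ref{fact:basic}.3 once for each $i$. For most $\lambda$ and all $b$, the acceptance probability is then within $|a_1-a_0|/4$ of $a_1$ for the correct $\beta$, and within that distance of $a_0$ for the other. With $\lambda$ trials for each $b$ and $\beta$, a $t$-machine finds all bits of $x_j$ with limit probability $1$, by Hoeffding's inequality. This contradicts $j\notin K(t)$.
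\end{proof}

\begin{lemma}[Capsules]\label{lem:capsule}
Assume iO. Let $s\subseteq t$ be histories and $j\notin K(t)$. There is a history $g$ such that
\begin{enumerate}
\item $K(s\cup g)=K(s)$, and
\item for every history $v\supseteq g$, if $j\in K(v\cup t)$ then $K(v\cup t)=K(v)$.
\end{enumerate}
If $t$ is finite and fully homomorphic encryption exists, then $g$ can be chosen finite.
\end{lemma}
\begin{proof}
Enumerate $t$, and let $m^d$ be the tuple of its first $d$ members (all of them if there are fewer). For $d,e\geq1$, let $F^{d,e}$ read $\lambda^e$ bits as the code of a circuit $f$, and put
\[
F^{d,e}(f):=\begin{cases}m^d&\text{if $V_j$ accepts $f(m^d)$,}\\ \fail&\text{otherwise.}\end{cases}
\]
Malformed codes count as a fixed circuit. The circuit $F^{d,e}$ has the form required in Lemma~\ref{lem:lock}, where $h$ is a universal circuit with $m^d$ hard-wired. Let $R$ consist of independent obfuscations of all $F^{d,e}$, padded as in that lemma.

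Let $i\notin K(s)$, and consider an $s$-machine that is given finitely many members of $R$. Running it and checking its output with $V_i$ is a test that a $t$-machine can perform. By Lemma~\ref{lem:lock}, its limit probability of success does not change when those members are replaced by obfuscations of always failing circuits. An $s$-machine can sample these, so the limit is $0$. Thus $R$ hides every $i\notin K(s)$ at $s$, and Lemma~\ref{lem:diag}.2 gives an outcome $g$ that satisfies 1.

For 2, let $v\supseteq g$ and $j\in K(v\cup t)$. Then $j\in K(v\cup\{m^d\})$ for every large $d$. By Fact~\ref{fact:basic}.2, a $v$-machine produces a circuit $f$ with $f(m^d)=x_j$, with limit probability $1$. The code of $f$ fits into $\lambda^e$ bits for some $e$. Applying the obfuscation of $F^{d,e}$ in $g$ to it yields $m^d$. Hence every $(v\cup t)$-machine can be emulated by a $v$-machine with limit probability $1$.

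The finite case is proved in Appendix~\ref{app:FHE}.
\end{proof}

For the second construction, fix a clause $\tau=\tau_{C,D}$. A \emph{key} at $\lambda$ is a string that codes $x_C$ together with circuits $f_j$, for $j\in D\setminus C$, such that $f_j(x_j)=x_D$. Fix $e_0$ so large that keys of length $\lambda^{e_0}$ exist for all $\lambda$; constant circuits provide them. For $e\geq e_0$, the \emph{tester} $T^e$ reads $\lambda^e$ bits, returns $x_D$ if they form a key, and fails otherwise. Given $x_D$, one can evaluate $T^e$ in polynomial time.

\begin{lemma}[Testers]\label{lem:tester}
The following hold in $\Feas$ and in $\Ffin$.
\begin{enumerate}
\item If a state $g$ contains, for each $e\geq e_0$, a sequence of circuits equivalent to $T^e$, then $g\models\tau$. If $\tau$ is Horn, one sufficiently large $e$ is enough.
\item If $t\models\tau$, then for each $e\geq e_0$ some $t$-machine outputs a circuit equivalent to $T^e$ with limit probability $1$.
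\end{enumerate}
\end{lemma}
\begin{proof}
For 1, let $v\supseteq g$ satisfy $\eta_{C,D}$. Then $C\subseteq K(v)$, and $D\subseteq K(v\cup\{x_j\})$ for each $j\in D\setminus C$. By Fact~\ref{fact:basic}, a $v$-machine outputs a key with limit probability $1$. The key fits into $\lambda^e$ bits for some $e$, and the corresponding member of $g$ turns it into $x_D$. If $D=C\cup\{j\}$, we may take for $f_j$ the circuit that adjoins $x_C$ to its input. Then $e$ does not depend on $v$.

For 2, let $A_1,A_2,\ldots$ be the $t$-machines with one further input. Let $\Omega_\lambda$ be the set of keys of length $\lambda^e$. Let $G_{k,\lambda}$ contain those keys on which $A_k$ outputs $x_D$ with probability below $1/2$. If the hypothesis of Lemma~\ref{lem:diag}.1 held, we would get a message $y$, consisting of keys, with $t\cup\{y\}\not\models\kn D$. But $t\cup\{y\}\models\eta_{C,D}$, since $y$ contains $x_C$ and the circuits $f_j$. This contradicts $t\models\tau$.

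As $U$ is an ultrafilter, there is therefore a $k$ such that for most $\lambda$, \emph{every} key of length $\lambda^e$ is turned into $x_D$ by one of $A_1,\dots,A_k$ with probability at least $1/2$. Following Adleman \cite{Adleman}, draw $\lambda^e+\lambda$ random tapes for each of these machines. For most $\lambda$, with probability at least $1-2^{-\lambda}$, every key is turned into $x_D$ by one of the resulting deterministic runs.

Output the following circuit. On input $y$, it performs all these runs and checks their results with the $V_j$, $j\in D$. If no result passes, it fails. Otherwise it has found $x_D$, and it uses $x_D$ to evaluate $T^e(y)$. This circuit fails on all non-keys, and in the above event it returns $x_D$ on all keys.
\end{proof}

\begin{proposition}[Admissibility of the new axioms]\label{prop:sound}
Assume iO. For every source, $\Feas$ validates LFiP. If fully homomorphic encryption exists as well, then $\Ffin$ validates LFiP$^-$.
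\end{proposition}
\begin{proof}
\emph{Cap.} Let $s$ satisfy the antecedent of Cap, and let $s\not\models\phi\to\kn M$. Choose $t\supseteq s$ with $t\models\phi$ and a name $j$ of $M$ with $j\notin K(t)$. Take $g$ from Lemma~\ref{lem:capsule}. We claim that
\[
s\cup g\models(\phi\to\kn M)\to\phi.
\]
Let $v\supseteq s\cup g$ satisfy $\phi\to\kn M$. As $v\cup t\models\phi$, we have $j\in K(v\cup t)$. By Lemma~\ref{lem:capsule}.2, $K(v'\cup t)=K(v')$ for every $v'\supseteq v$. If $v\not\models\phi$, Lemma~\ref{lem:witness} would thus give $v\cup t\not\models\phi$. So $v\models\phi$, which proves the claim. It follows that $s\cup g\models\kn M'$, and so $s\models\kn M'$ by Lemma~\ref{lem:capsule}.1.

\emph{Split.} Let $s\not\models\tau\to\phi_i$ for $i=1,2$. Choose $t_i\supseteq s$ with $t_i\models\tau$ and $t_i\not\models\phi_i$. For each $e\geq e_0$, Lemma~\ref{lem:tester}.2 gives a $t_i$-machine $S^e_i$ that produces an equivalent of $T^e$. Let the polynomial $p_e$ bound the size of $T^e$ and of the outputs of both $S^e_1$ and $S^e_2$. Let $R$ consist of the $\Ob_{p_e}(T^e)$.

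Let $(t',j)$ be one of the pairs that Lemma~\ref{lem:witness} assigns to $t_i$ and $\phi_i$. By Fact~\ref{fact:basic}.3, finitely many members of $R$ can be replaced by obfuscated outputs of the $S^e_i$ without changing the limit probability that a machine finds $x_j$. As $t'\supseteq t_i$, a $t'$-machine can sample the replacements. So $R$ hides $j$ at $t'$.

Lemmas~\ref{lem:diag}.2 and~\ref{lem:witness} now give one outcome $g$ with $t_i\cup g\not\models\phi_i$ for both $i$. By persistence, $s\cup g\not\models\phi_1\lor\phi_2$. By Lemma~\ref{lem:tester}.1, $s\cup g\models\tau$. Hence $s\not\models\tau\to(\phi_1\lor\phi_2)$.

In $\Ffin$, use the finite capsule for Cap, and a single tester for Split with a Horn clause.
\end{proof}

For completeness we shall need only one more computational fact.

\begin{proposition}[A hard source]\label{prop:hard}
Assume iO and $\NP\not\subseteq\BPP$. There is a source whose empty history satisfies no clause, either in $\Feas$ or in $\Ffin$.
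\end{proposition}
\begin{proof}
Valiant and Vazirani \cite{VV} proved that $\NP=\mathrm{RP}$ if a PPT algorithm finds, with probability at least $1/2$, the solution of every uniquely satisfiable circuit. Finitely many algorithms can be combined, and finitely many exceptions can be tabulated. So for each $k$ there are infinitely many uniquely satisfiable circuits on which each of the first $k$ PPT algorithms succeeds with probability below $1/2$. Choose such circuits $W_k$ with strictly increasing code lengths $\lambda_k$, and a non-principal ultrafilter $U$ containing $\{\lambda_k:k\geq1\}$. Let $u_k\in\{0,1\}^{\lambda_k}$ be the solution of $W_k$, padded with zeros.

For each non-empty $S\subseteq N$, independently draw a uniform $z_S\in\{0,1\}^\lambda$. Let $Q_S$ be an obfuscation, with sufficient polynomial padding, of the circuit that accepts only $z_S$. We claim that a machine given all $Q_{S'}$, and all $z_{S'}$ with $S'\neq S$, finds $z_S$ with limit probability $0$.

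Suppose not. On input $W_k$, draw a uniform $\rho\in\{0,1\}^{\lambda_k}$. From $W_k$, build a circuit that accepts only the uniformly distributed string $u_k\oplus\rho$. Use its obfuscation as $Q_S$, sample the data for all $S'\neq S$, and run the machine. By Fact~\ref{fact:basic}.3, this yields $u_k\oplus\rho$, and hence $u_k$, with positive limit probability. After repetition, one PPT algorithm solves infinitely many $W_k$ with probability at least $1/2$. This contradicts the choice of the $W_k$.

By Markov's inequality and Lemma~\ref{lem:diag}.1, we can fix all $z_S$ and $Q_S$ so that each such machine succeeds with probability below $1/2$ for most $\lambda$. Put $x_j:=(z_S)_{S\ni j}$, and let $V_j$ check the components with the $Q_S$.

Given $C\subsetneq D$, let $s:=\{z_S:S\neq D\setminus C\}$. Then $K(s)=N\setminus(D\setminus C)$. An extension of $s$ that knows some $j\in D\setminus C$ can compute the missing $z_{D\setminus C}$, and so knows every secret. Hence $s\models\eta_{C,D}$ and $s\not\models\kn D$.
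\end{proof}

\subsubsection{Abstractly}\label{sec:abstract}

Nothing in this subsection depends on a computational assumption.

\begin{definition}[Chains]
A \emph{chain} is a sequence $\bc=(C_0\subsetneq\dots\subsetneq C_m=N)$ with $m\geq0$, viewed as a model in which $C_i$ knows its elements. Its \emph{root} is $C_0$, its \emph{steps} are the pairs $(C_i,C_{i+1})$, and its \emph{tails} are the chains $(C_i,\dots,C_m)$, including $\bc$ itself. We write $\bc\models\phi$ for truth at the root, $\Mod(\Gamma)$ for the set of chains that satisfy all of $\Gamma$, and $\Sigma_{\bc}$ for the set of clauses true in $\bc$.

The \emph{splice} $\be\star\bc$ of two chains consists of the members of $\bc$ and the sets $E\cap C_0$ for $E$ in $\be$. Its root is the intersection of the two roots.
\end{definition}

\begin{lemma}[Clauses in chains]\label{lem:chains}\leavevmode
\begin{enumerate}
\item $\bc\not\models\tau_{C,D}$ iff $\bc$ has a step $(X,Y)$ with $X\cap D=C$ and $D\subseteq Y$.
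\item $\Mod(\Sigma_{\bc})$ is the set of tails of $\bc$.
\item A clause that is true in $\be$ and in $\bc$ is true in $\be\star\bc$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, such an $X$ satisfies $\eta_{C,D}$ and refutes $\kn D$. Conversely, if some member does so, then so does the last member $X$ that does not include $D$. Then $X\cap D=C$.

For 2, tails satisfy $\Sigma_{\bc}$ by persistence. Conversely, let $\be\models\Sigma_{\bc}$, and let $(X,Y)$ be a step of $\be$ with $Y=C_i$. Then $\tau_{X,Y}$ fails in $\be$, and hence in $\bc$. By 1, this forces $i>0$ and $X=C_{i-1}$. Descending from $Y=N$, we see that $\be$ is a tail of $\bc$.

For 3, a step of $\be\star\bc$ is a step of $\bc$ or has the form $(X\cap C_0,Y\cap C_0)$ for a step $(X,Y)$ of $\be$. If a step of the second kind violates $\tau_{C,D}$ in the sense of 1, then $D\subseteq C_0$, and so $(X,Y)$ violates it too.
\end{proof}

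A \emph{theory} of a calculus contains its theorems and is closed under \emph{modus ponens}. It is \emph{prime} if it omits $\bot$ and contains a disjunct of each of its disjunctions. As usual, if $\phi\to\psi\notin w$, then $w\cup\{\phi\}$ extends to a theory that is maximal among those omitting $\psi$, and such a theory is prime.

Let $\Sigma_w$ be the set of clauses in $w$, and put $w+\sigma:=\{\phi:\sigma\to\phi\in w\}$. This is a theory, and $\Mod(w+\sigma)=\Mod(w)\cap\Mod(\sigma)$. If $w$ is prime and $\sigma$ is a conjunction of clauses (Horn clauses in the case of LFiP$^-$), then $w+\sigma$ is prime. Indeed, Split gives the disjunction property, and the theorems $\kn N\to\sigma$ and $\neg\neg\kn N$ give consistency.

\begin{lemma}[Chains of a theory]\label{lem:theory}
Let $w$ be a prime theory of LFiP$^-$.
\begin{enumerate}
\item If $\phi\to\kn M\notin w$, then some $\bc\in\Mod(w)$ satisfies $\phi$ and refutes $\kn M$.
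\item $\Mod(w)=\Mod(\Sigma_w)$.
\item Some chain in $\Mod(w)$ has the root $\{j:\kn j\in w\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, let $\Theta\supseteq w\cup\{\phi\}$ be maximal among the theories omitting $\kn M$. Then $\Theta$ is prime, and $\psi\notin\Theta$ implies $\psi\to\kn M\in\Theta$. Suppose that $\kn X\to\kn Y\notin\Theta$. By Cap and primeness, $((\kn X\to\kn Y)\to\kn X)\to\kn M\notin\Theta$. So $(\kn X\to\kn Y)\to\kn X\in\Theta$, and by IL
\begin{equation}\label{eq:linear}
\kn Y\to\kn X\in\Theta\qquad\text{and}\qquad(\kn X\to\kn Y)\leftrightarrow\kn Y\in\Theta.
\end{equation}
By the first part of \eqref{eq:linear}, the sets $\{j:\kn X\to\kn j\in\Theta\}$, for $X\subseteq N$, form a chain $\bc=(C_0,\dots,C_m)$. Put $a_i:=\kn C_i$ for $i\leq m$, and $a_{m+1}:=\bot$. Modulo $\Theta$, each atom $\kn X$ is equivalent to $a_i$ for the least $i$ with $X\subseteq C_i$. Moreover,
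\[
a_h\land a_i\equiv a_{\max(h,i)},\quad
a_h\lor a_i\equiv a_{\min(h,i)},\quad
a_h\to a_i\equiv\begin{cases}a_0&\text{if }h\geq i,\\a_i&\text{if }h<i.\end{cases}
\]
The last case uses \eqref{eq:linear} if $i\leq m$, and $\neg\neg\kn C_h$ if $i=m+1$. By induction, each formula is equivalent to $a_i$, where $C_i$ is the first member of $\bc$ at which it is true, and $i=m+1$ if there is none. Only $a_0$ belongs to $\Theta$. So $\Theta$ is the set of formulas true in $\bc$, which proves 1.

For 2, let $\bc=(C_0,\dots,C_m)$ satisfy $\Sigma_w$. We prove $\bc\models w$ by induction on $m$.

Let $m=0$. By induction on $\psi$, the base axioms prove $\kn N\to\psi$ if $\bc\models\psi$, and $\kn N\to\neg\psi$ otherwise. In the second case, $\neg\neg\kn N$ yields $\neg\psi$, and so $\psi\notin w$.

Let $m\geq1$, $\bc':=(C_1,\dots,C_m)$, and $\eta:=\eta_{C_0,C_1}$. The theory $w':=w+\eta$ is prime, because $\eta$ is equivalent to a conjunction of Horn clauses. By the induction hypothesis, $\bc'\models w'$. The clause $\tau_{C_0,C_1}$ fails in $\bc$, so it is not in $w$, and thus $\kn C_1\notin w'$. We claim that some $\be\in\Mod(w')$ refutes $\kn C_1$ and has $\bc'$ as a tail.

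If $m=1$, the claim follows from 1 with $\phi=\top$. If $m\geq2$, let $\sigma:=\bigwedge\Sigma_{\bc'}$. The chain $\bc'$ shows that $\sigma\to\kn C_2\notin w'$. By Cap and primeness,
\[
((\sigma\to\kn C_2)\to\sigma)\to\kn C_1\notin w'.
\]
By 1, some $\be\in\Mod(w')$ satisfies $(\sigma\to\kn C_2)\to\sigma$ and refutes $\kn C_1$. Then $\be$ is not a tail of $\bc'$, so $\be\not\models\sigma$ by Lemma~\ref{lem:chains}.2. Hence $\be\not\models\sigma\to\kn C_2$. So some tail of $\be$ satisfies $\sigma$ and refutes $\kn C_2$. By Lemma~\ref{lem:chains}.2 again, that tail is $\bc'$. This proves the claim.

The chain $\be$ has at least one member before $C_1$. Each such member is a proper subset of $C_1$ that satisfies $\eta$, and hence equals $C_0$. So $\be=\bc$, and $\bc\models w$.

For 3, use 1 to choose, for each $j$ with $\kn j\notin w$, a chain in $\Mod(w)$ whose root omits $j$. Splice these chains together, starting from $(N)$. The result is in $\Mod(w)$ by 2 and Lemma~\ref{lem:chains}.3, and it has the required root.
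\end{proof}

\begin{definition}[The symbolic model]
The states of the finite model $\Symb$ are the sets $\Sigma$ of clauses, ordered by inclusion. $K(\Sigma)$ is the intersection of the roots of the chains in $\Mod(\Sigma)$.
\end{definition}

The set of all clauses is satisfied by the chain $(N)$ and by no other. So $K$ is well defined and $\Symb$ is a model.

\begin{lemma}[Symbolic soundness]\label{lem:symbolic}\leavevmode
\begin{enumerate}
\item Truth at $\Sigma$ in $\Symb$ depends only on $\Mod(\Sigma)$.
\item If $\Sigma\models\phi$, then $\Mod(\Sigma)\subseteq\Mod(\phi)$. The converse holds when $\phi$ has the form $\psi\to\kn M$, and in particular for clauses.
\item $\Symb$ validates LFiP.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, equality of $\Mod$ determines $K$ and is preserved by adding the same clauses on both sides. So it is a bisimulation.

For 2, we first show that $\Sigma_{\bc}\models\phi$ iff $\bc\models\phi$. If $\Sigma\supseteq\Sigma_{\bc}$, then by Lemma~\ref{lem:chains}.2 and persistence, $\Mod(\Sigma)$ is the set of tails of some tail $\bc'$ of $\bc$. The root of $\bc'$ is $K(\Sigma)$. Each tail $\bc''$ of $\bc'$ arises in this way from the extension $\Sigma_{\bc''}$ of $\Sigma$. So $K$ is a bounded morphism from the states above $\Sigma_{\bc}$ onto $\bc$, as required.

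Now $\bc\in\Mod(\Sigma)$ means $\Sigma\subseteq\Sigma_{\bc}$, so the first assertion follows by persistence. For the converse, let $\Sigma'\supseteq\Sigma$ satisfy $\psi$ and refute $\kn M$. Some $\bc\in\Mod(\Sigma')$ refutes $\kn M$, and it satisfies $\psi$ by the first assertion.

For 3, consider Split, and let $\Sigma\models\tau\to(\phi\lor\psi)$. By 2, $\Sigma\cup\{\tau\}$ satisfies $\tau$, and hence, say, $\phi$. If $\Sigma'\supseteq\Sigma$ satisfies $\tau$, then $\Mod(\Sigma')=\Mod(\Sigma'\cup\{\tau\})$, so $\Sigma'\models\phi$ by 1. Thus $\Sigma\models\tau\to\phi$.

For Cap, let $\Sigma$ refute both $\phi\to\kn M$ and $\kn M'$. By 2, and after passing to a tail, some $\bc\in\Mod(\Sigma)$ satisfies $\phi$ and refutes $\kn M$. Some $\be\in\Mod(\Sigma)$ refutes $\kn M'$. In $\be\star\bc$, the formula $\phi\to\kn M$ fails at all members up to $C_0$, and $\phi$ holds at all members from $C_0$ on. So $\be\star\bc$ satisfies $(\phi\to\kn M)\to\phi$ and refutes $\kn M'$. It lies in $\Mod(\Sigma)$ by Lemma~\ref{lem:chains}.3. By 2, $\Sigma$ refutes the antecedent of Cap.
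\end{proof}

\begin{theorem}[Finite-model property]\label{thm:finite}
For every prime theory $w$ of LFiP, we have $\phi\in w$ iff $\Sigma_w\models\phi$ in $\Symb$. Moreover, $\vdash\phi$ iff $\emptyset\models\phi$ in $\Symb$.
\end{theorem}
\begin{proof}
We show by induction on $\phi$ that for all prime $w$ and all $\Sigma$ with $\Mod(\Sigma)=\Mod(w)$, we have $\phi\in w$ iff $\Sigma\models\phi$. By Lemma~\ref{lem:theory}.2, this applies to $\Sigma=\Sigma_w$. Atoms are handled by Lemma~\ref{lem:theory}.1, and $\bot$, $\land$, $\lor$ by primeness.

Let $\psi\to\chi\notin w$. Some prime $w'\supseteq w$ contains $\psi$ and omits $\chi$. For $\Sigma':=\Sigma\cup\Sigma_{w'}$, Lemma~\ref{lem:theory}.2 gives $\Mod(\Sigma')=\Mod(w')$. By induction, $\Sigma'$ satisfies $\psi$ and refutes $\chi$.

Let $\psi\to\chi\in w$, and let $\Sigma'\supseteq\Sigma$ satisfy $\psi$. The theory $w':=w+\bigwedge\Sigma'$ is prime, and $\Mod(w')=\Mod(\Sigma')$. By induction $\psi\in w'$, so $\chi\in w'$, and so $\Sigma'\models\chi$.

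Finally, theorems hold at $\emptyset$ by Lemma~\ref{lem:symbolic}.3. A non-theorem is omitted by some prime $w$. It then fails at $\Sigma_w$, and hence at $\emptyset$.
\end{proof}

\begin{corollary}[Normal form and decidability]\label{cor:normal}
Every formula is provably equivalent to a disjunction of conjunctions of clauses. Derivability of $\phi$ is decidable in space $2^{O(|N|)}\cdot|\phi|^{O(1)}$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:symbolic}, the formula $\phi\leftrightarrow\bigvee_{\Sigma\models\phi}\bigwedge\Sigma$ holds throughout $\Symb$. To decide $\phi$, evaluate it recursively at $\emptyset$. A state takes at most $3^{|N|}$ bits, and $K$ is computed by running through the chains.
\end{proof}

\subsection{Adequacy}\label{sec:adequacy}

\begin{theorem}[Computational adequacy]\label{thm:adequacy}
Assume iO.
\begin{enumerate}
\item Every theorem of LFiP is feasibly valid.
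\item If $\NP\not\subseteq\BPP$, then every feasibly valid formula is a theorem of LFiP. In fact, there is one source whose empty history satisfies exactly the theorems.
\item If $\NP\subseteq\BPP$, then the non-theorem $\kn N$ is feasibly valid.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is Proposition~\ref{prop:sound}. For 2, let $w$ be the set of formulas true at the empty history of $\Feas$ for the source of Proposition~\ref{prop:hard}. By 1, $w$ is a prime theory of LFiP, and $\Sigma_w=\emptyset$. By Theorem~\ref{thm:finite}, $w$ is the set of theorems. For 3, a machine finds $x_j$ from $V_j$ by the reduction of search to decision, whereas $\kn N$ fails at the root of $\Symb$.
\end{proof}

A \emph{leakage formula} has the form $\phi\to\pi$, where $\phi$ is arbitrary and $\pi$ is built from atoms with $\land$ and $\lor$. Formula \eqref{eq:attack} is an example. Every formula without $\lor$ and $\bot$ is equivalent to a conjunction of leakage formulas.

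\begin{theorem}[Leakage is G\"odel--Dummett]\label{thm:LC}
For a leakage formula, the following are equivalent:
\begin{enumerate}
\item it is true in all chains;
\item it follows from the base axioms and the linearity schema;
\item it is a theorem of LFiP.
\end{enumerate}
Assuming iO and $\NP\not\subseteq\BPP$, they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{3}
\item it is feasibly valid.
\end{enumerate}
Assuming in addition fully homomorphic encryption, they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{4}
\item it holds throughout $\Ffin$, for every source.
\end{enumerate}
With $N$ part of the input, deciding 1 is $\mathrm{coNP}$-complete.
\end{theorem}
\begin{proof}
Chains validate linearity, so 2 implies 1. Conversely, in the canonical model for the base axioms plus linearity, the extensions of a prime theory are linearly ordered. Sending each to its set of known names is a bounded morphism onto a chain. So 1 implies 2.

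By Lemma~\ref{lem:symbolic} with $\Sigma=\emptyset$, 3 implies 1. Now let $\phi\to\pi$ satisfy 1, and let $w$ be a prime theory of LFiP$^-$ that contains $\phi$. The chain of Lemma~\ref{lem:theory}.3 satisfies $\phi$, and hence $\pi$. Its root agrees with $w$ on atoms, so $\pi\in w$. Thus $\phi\to\pi$ is derivable already in LFiP$^-$. This gives 3, and by Proposition~\ref{prop:sound} also 5.

Theorem~\ref{thm:adequacy} shows that 3 and 4 are equivalent. To get 1 from 5, let $w$ be the set of formulas true at the empty history of $\Ffin$ for the source of Proposition~\ref{prop:hard}. It is a prime theory of LFiP$^-$ without clauses. By Lemma~\ref{lem:theory}.2, every chain satisfies $w$.

A refuting chain is a certificate of polynomial size. For hardness, take a Boolean formula $\delta$ in disjunctive normal form. Obtain $\pi$ from it by writing $\kn p_i$ for the $i$-th variable and $\kn q_i$ for its negation. Then $\delta$ is a tautology iff $\bigwedge_i(\kn p_i\lor\kn q_i)\to\pi$ is true in all chains.
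\end{proof}

\begin{definition}[Perfect transfer]
A formula $\phi$ is \emph{perfectly transferable} if for every source and every history $s$, there is a history $g$ such that in $\Feas$, for all $\psi$,
\[
s\cup g\models\psi\quad\text{iff}\quad s\models\phi\to\psi.
\]
\end{definition}

So sending $g$ makes $\phi$ true, and it makes nothing else true that could have been avoided.

\begin{corollary}[Perfect knowledge transfer]\label{cor:perfect}
Assume iO and $\NP\not\subseteq\BPP$. A formula is perfectly transferable if and only if it is equivalent in LFiP to a conjunction of clauses.
\end{corollary}
\begin{proof}
Let $\phi$ be equivalent to a conjunction of clauses, and let $w$ be the set of formulas true at $s$. Then $w+\phi$ is prime. By Corollary~\ref{cor:normal}, there are finitely many formulas up to equivalence. Let $\rho$ be the disjunction of representatives of those outside $w+\phi$. By primeness, $s\not\models\phi\to\rho$. Any $g\supseteq s$ that satisfies $\phi$ and refutes $\rho$ is as required.

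Conversely, take the source of Theorem~\ref{thm:adequacy}.2, and let $g$ transfer $\phi$ perfectly at $s=\emptyset$. Then $g\models\phi$, so $g$ satisfies a disjunct $\sigma$ of the normal form of $\phi$. Hence the empty history satisfies $\phi\to\sigma$, and so $\vdash\phi\leftrightarrow\sigma$.
\end{proof}

For example, let $N=\{p,q\}$. Under the assumptions of the corollary, both $\kn p\to\kn q$ and $(\kn p\leftrightarrow\kn q)\to\kn N$ are perfectly transferable. The formula $(\kn p\to\kn q)\to\kn q$ is not, although it contains no disjunction. By Proposition~\ref{prop:laws}.2, whoever makes it true also makes $\kn q$ or $\kn q\to\kn p$ true. Yet it implies neither, as the chains $(\emptyset,\{p\},N)$ and $(\{q\},N)$ show.

\section{Conclusion}\label{sec:conclusion}

Assuming iO and $\NP\not\subseteq\BPP$, Cap and Split are exactly what must be added to LIiP to describe a polynomial-time medium and its knowledge of verifiable secrets over countable histories. For finite histories we have settled the leakage formulas, using fully homomorphic encryption; we do not know whether Split holds there for non-Horn clauses. We have not treated the knowledge atoms of other agents, uninterpreted propositional variables, or circuits with many solutions, to which the proof of Lemma~\ref{lem:lock} does not apply.

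The closest logical work is Kramer's \cite{LIiP,LiP}, from which we take the language and the truth conditions. Halpern, Moses, and Tuttle \cite{HMT} analyse zero-knowledge proofs by means of resource-bounded knowledge. Lehnherr, Ognjanovi\'c, and Studer \cite{LOS} express the error bounds of interactive proofs in a probabilistic justification logic with abstract models. Abadi and Rogaway \cite{AR} justify symbolic reasoning about expressions built from an encryption scheme, whereas our implications range over arbitrary messages. Our models are polynomial-time analogues of the Kripke frame of Turing degrees that underlies Muchnik's calculus of problems \cite{Muchnik}. Shen and Vereshchagin \cite{SV} study nested implications between single strings for programs without time bounds. Ben-David and Ebtehaj \cite{BE} show that complexity classes of search problems obey intuitionistic laws. We know of no earlier axiomatisation of the present semantics, and of no earlier derivation of G\"odel--Dummett logic from obfuscation.

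Several of our tools have precedents. A program that runs submitted code on hidden data is the central device of Barak et al.\ \cite{BGI}. Lemma~\ref{lem:lock} gives a form of lockable obfuscation \cite{GKW,WZ}. Its combination with homomorphic encryption in Appendix~\ref{app:FHE} follows the homomorphic trapdoor of \cite{BKP}. The proof of Split uses the view of iO as best-possible obfuscation \cite{GR}, and our testers resemble the cycle testers of \cite{BHW}. That iO turns worst-case hardness into one-wayness is known from \cite{KMNPRY}. On the logical side, splitting axioms and the resulting normal forms are familiar from inquisitive logic \cite{Puncochar}, and closure under splicing is a variant of the shuffle closure of temporal constraint languages \cite{BK}.

\appendix
\section{Remaining proofs}

\subsection{Proof of Proposition~\ref{prop:base}}\label{app:base}
Besides IL, knowledge of one's own name, and pairing, LIiP has the axioms
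\begin{align*}
&M\pm\kn M&&\text{(self-knowledge)}\\
&(M\pm(\phi\to\psi))\to((M\pm\phi)\to(M\pm\psi))&&\text{(K)}\\
&(M\pm\phi)\to(\kn M\to\phi)&&\text{(ET)}\\
&(M\pm\phi)\to\neg\neg(\kn M\land\phi)&&\text{(ID)}\\
&\phi\to(M\pm\phi)&&\text{(MM)}
\end{align*}
and a rule that infers $(M'\pm\phi)\to(M\pm\phi)$ from $\kn M\to\kn M'$.

LIiP proves the base axioms. Self-knowledge and ID give $\neg\neg\kn M$. One direction of $(M\pm\phi)\leftrightarrow(\kn M\to\phi)$ is ET. For the other, $\kn M\to\phi$ implies $M\pm(\kn M\to\phi)$ by MM, and hence $M\pm\phi$ by K and self-knowledge.

Conversely, take an LIiP-derivation of a formula of our language. Replace every term constant outside $N$ by $\CM$, and then every atom outside our language by $\top$. When $M\pm\phi$ is read as $\kn M\to\phi$, each modal axiom and the rule become intuitionistically correct, with $\neg\neg\kn M$ needed only for ID. So every line follows from the base axioms.\qed

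\subsection{Finite capsules}\label{app:FHE}
By \emph{fully homomorphic encryption} we mean a public-key encryption scheme, semantically secure against polynomial-size circuits, with a polynomial-time algorithm $\mathrm{Eval}$ that has two properties. For every circuit $f$ and every encryption $ct$ of $m$, the ciphertext $\mathrm{Eval}(pk,f,ct)$ always decrypts to $f(m)$. Its length is a fixed polynomial in $\lambda$ and the output length of $f$. See \cite{Gentry,CLTV} for this primitive.

Let $s\subseteq t$ be finite, let $j\notin K(t)$, and let $m$ be the tuple of all members of $t$. Draw a key pair $(pk,sk)$ and an encryption $ct$ of $m$. On strings $y$ as long as an evaluated encryption of $x_j$, put
\[
F(y):=\begin{cases}m&\text{if $V_j$ accepts $\mathrm{Dec}(sk,y)$,}\\ \fail&\text{otherwise.}\end{cases}
\]
Let $R$ consist of the single message $(pk,ct,\Ob_p(F))$, with $p$ as in Lemma~\ref{lem:lock}.

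Let $i\notin K(s)$, and consider the limit probability that an $s$-machine given $R$ outputs $x_i$. By Lemma~\ref{lem:lock} with $u=(pk,ct)$, it does not change when $F$ is replaced by the always failing circuit. Then $sk$ is no longer used. By semantic security, the limit does not change either when $ct$ is replaced by an encryption of zeros. An $s$-machine can sample the resulting triple, so the limit is $0$. Lemma~\ref{lem:diag}.2 gives an outcome $g$ with $K(s\cup g)=K(s)$.

Now let $v\supseteq g$ and $j\in K(v\cup t)$. By Fact~\ref{fact:basic}.2, a $v$-machine produces a circuit $f$ with $f(m)=x_j$, with limit probability $1$. Applying the obfuscation of $F$ to $\mathrm{Eval}(pk,f,ct)$ yields $m$. Hence $K(v\cup t)=K(v)$, which completes the proof of Lemma~\ref{lem:capsule}.\qed

\end{document}
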